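\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\par\medskip}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\bf E}}
\def\KL{{\rm KL}}
\def\F{{\mathcal F}}
\def\eps{\varepsilon}

\title{Reciprocal test martingales and a likelihood for the mean of a bounded random variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A likelihood ratio is a test martingale for one hypothesis, and its reciprocal is a test martingale for the other.
We ask what this symmetry costs when the hypotheses only concern the mean of a random variable with values in $[0,1]$.
If both directions must be test supermartingales, no bet can exceed that of the Bernoulli likelihood ratio, however small the variance.
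If they need only be e-processes, which give the same error guarantees, the cost vanishes to first order.
\\
We construct a random function $\ell_n$ such that, for all $\theta$ and $\nu$, the ratio $\ell_n(\theta)/\ell_n(\nu)$ is an e-process when the mean is $\nu$.
For every nonconstant bounded variable it excludes every false mean at the optimal exponential rate, and near the true mean it agrees asymptotically with the normal likelihood with known variance.
Every prior then gives a confidence sequence that is valid at all sample sizes, together with an efficient Bernstein--von Mises theorem.
\end{abstract}

\emph{Mathematics Subject Classification:} Primary 62L10; Secondary 60G42, 62G10, 62G15

\emph{Keywords:} Test supermartingale, e-process, likelihood, universal bound, quasi-likelihood, acceptance sampling, average sample number, confidence sequence.

\section{Introduction}

Our point of departure is Remark 6 of Hendriks \cite{H}.
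Let $T_1,T_2,\ldots$ be a random sample of a variable $T$ with values in $[0,1]$, let $0<\theta<\mu<1$ and put $c=(\mu-\theta)/\mu$.
Hendriks observes that
\begin{equation}\label{Mc}
M_n(c)=\prod_{k=1}^n\Big(1-c+c\,\frac{1-T_k}{1-\mu}\Big)
\end{equation}
is a test supermartingale for $\E(T)\ge\mu$, while $1/M_n(c)$ is one for $\E(T)\le\theta$.
Although the hypotheses are nonparametric, a single number measures the evidence in both directions, as in Wald's test \cite{W}.
However, this $c$ is the best choice for a Bernoulli variable, and it is a theme of \cite{H} that other variables call for a larger $c$.
This suggests two questions.
Can evidence be read in both directions and still make full use of a small variance?
Can this be done for all pairs of means at once, so that the mean has a likelihood function?

For a simple alternative the first property is automatic: the reciprocal of the log-optimal e-variable has expectation at most 1 under the alternative \cite{LRR}.
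It also holds for least favourable pairs \cite{HS}, and for Bayes factors under the two marginal laws (see \cite{PZ}).
Royall \cite{R} made the resulting `universal bound' on misleading evidence a basic requirement for likelihoods.
Empirical likelihood \cite{O} and the adjusted likelihoods of Royall and Tsou \cite{RT} adapt to the variance, but their justification is asymptotic.
Likelihoods with a learning rate \cite{G,DMW} have the e-process property under a condition on that rate which involves the unknown distribution.

Betting methods for bounded means are valid at every sample size and adapt to the variance \cite{WSR}.
Optimal e-values against composite alternatives \cite{AC} and intervals of Gaussian width at a fixed horizon \cite{MR} are now known.
These methods give evidence in one direction for each tested mean.
For that purpose supermartingales suffice: every e-process for a given conditional mean is dominated by a betting martingale \cite{C} (see also \cite{RR}).
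To our knowledge, no likelihood for the mean was known that obeys the universal bound exactly and is efficient for every distribution.

We find that for two-way evidence the distinction between supermartingales and e-processes decides the matter.
Write $\Delta=\mu-\theta$, and let $T$ have mean $\theta$ and variance $\sigma^2$.
\begin{itemize}
\item If both directions are supermartingales, reaching the level $1/\alpha$ takes on average at least $\mu(1-\mu)\Delta^{-2}\log(1/\alpha)$ observations, even when $\sigma=0$ (Theorem \ref{rigid}).
\item If both are e-processes, an explicit recursion needs $O(\sigma^2\Delta^{-2}+\Delta^{-1})$ observations, with the best possible leading constant (Theorem \ref{pair}).
\item There is a likelihood all of whose ratios are e-processes, and which is asymptotically optimal both locally and globally (Theorems \ref{valid} and \ref{main}). This is our main result.
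\end{itemize}

\noindent\textbf{Example:} In monetary unit sampling $T$ is the taint of an item drawn with probability proportional to its book value, and $\E(T)$ is the misstated fraction of the account.
An auditor who reports a likelihood leaves the choice of the materiality threshold, the alternative and the prior to the reader.
Our validity statements only involve conditional means, so they also cover sampling without replacement.
If the $k$-th item has taint $t_k$ and carries the fraction $p_k$ of the total book value, one takes Raj's estimator \cite{Raj},
$T_k=\sum_{i<k}p_it_i+(1-\sum_{i<k}p_i)t_k$.
It lies in $[0,1]$, and its conditional mean is the misstated fraction.
\medskip

Section \ref{S2} gives the definitions and treats supermartingales.
Section \ref{S3} treats two hypotheses.
The likelihood is constructed in Section \ref{S4}, its behavior is studied in Section \ref{S5}, and Section \ref{S6} derives confidence regions.
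We repeatedly use the inequality
\begin{equation}\label{log}
\log(1+x)\ge x-\frac{x^2}{2(1-\eta)}\qquad(0\le\eta<1,\ x\ge-\eta),
\end{equation}
which follows from $x-\log(1+x)=\int_0^xu(1+u)^{-1}du$.

\section{Reciprocal test supermartingales}\label{S2}

Let $T_1,T_2,\ldots$ take values in $[0,1]$ and be adapted to a filtration $\{\F_k\}_k$.
We consider the hypotheses
$$
H_\ge(\mu):\ \E(T_k\mid\F_{k-1})\ge\mu\hbox{ for all }k,\qquad
H_\le(\theta):\ \E(T_k\mid\F_{k-1})\le\theta\hbox{ for all }k.
$$
A \emph{process} $L$ is a sequence of Borel functions $L_n=L_n(T_1,\ldots,T_n)$ with values in $(0,\infty)$ and $L_0=1$.
It is a \emph{test supermartingale} for a hypothesis if it is a supermartingale whenever that hypothesis holds.
It is an \emph{e-process} \cite{RRLK} if, whenever the hypothesis holds, $\E(L_N)\le1$ for all bounded stopping times $N$.
Any process dominated by a test supermartingale is an e-process.
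For $0<\alpha<1$ put
$$N_\alpha=\inf\{n\mid L_n\ge1/\alpha\}.$$
For an e-process, Markov's inequality at the times $N_\alpha\wedge n$ gives the universal bound $\P\{N_\alpha<\infty\}\le\alpha$ under the hypothesis.

Fix $0<\theta<\mu<1$ and let $\Delta=\mu-\theta$.
We call $L$ \emph{reciprocal} if $L$ is an e-process for $H_\ge(\mu)$ and $1/L$ is an e-process for $H_\le(\theta)$.
We call it \emph{strongly reciprocal} if both are test supermartingales.
The following lemma is a variant of the argument in \cite[Section 3]{H}.

\begin{lemma}\label{affine}
Let $0<\mu<1$, let $A\subset[0,1]$ be finite and let $f:[0,1]\to\R$.
Suppose that $\E(f(T))\le1$ for every finitely supported law with mean $\mu$ whose support contains $A$.
Then there is $a\in\R$ such that $f(t)\le1+a(\mu-t)$ for all $t$.
\end{lemma}

\begin{proof}
Mix any finitely supported law of mean $\mu$ with a fixed one whose support contains $A$, and let the weight of the latter tend to 0.
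This shows that the condition on the support may be dropped.
Then $f(\mu)\le1$, and two-point laws give
$(f(x)-1)/(\mu-x)\le(1-f(y))/(y-\mu)$ for $x<\mu<y$.
Take $a$ between the supremum of the left side and the infimum of the right side.
\end{proof}

\begin{theorem}\label{rigid}
Let $L$ be strongly reciprocal.
Fix $T_1,\ldots,T_{k-1}$ and write $L_k=L_{k-1}f(T_k)$.
Then there is $c$ with $0\le c\le\Delta/\mu$ such that
$$f(t)\le1-c+c\,\frac{1-t}{1-\mu}\qquad(0\le t\le1).$$
Consequently, for every iid sample with mean $\theta$,
$$\E(N_\alpha)\ge\frac{\mu(1-\mu)}{\Delta^2}\log\frac1\alpha.$$
\end{theorem}

\begin{proof}
Use the supermartingale inequalities for iid samples under which the fixed history has positive probability.
Lemma \ref{affine} gives $f(t)\le1+a(\mu-t)$ and $1/f(t)\le1+b(t-\theta)$.
Both right sides are positive and their product is at least 1.
At $t=1$ and $t=0$ this says
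$$
\frac{a(1-\mu)}{(1-\theta)(1-a(1-\mu))}\le b\le\frac{a\mu}{\theta(1+a\mu)}.
$$
Clearing denominators in the outer inequality gives $a^2\mu(1-\mu)\le a\Delta$.
Hence $0\le a\le\Delta/(\mu(1-\mu))$, and we take $c=a(1-\mu)$.

If $T$ has mean $\theta$, then $\E(f(T))\le1+a\Delta\le e^x$, where $x=\Delta^2/(\mu(1-\mu))$.
So $e^{-nx}L_n$ is a positive supermartingale, and $\E(e^{-xN_\alpha})\le\alpha$.
Jensen's inequality finishes the proof.
\end{proof}

Thus the test parameter in (\ref{Mc}) is the largest one that strong reciprocity permits, whatever has been learned about the variance.

\begin{remark}
Boundedness is needed even for reciprocity.
If all values in $[0,\infty)$ are allowed, positivity of the two affine bounds forces $a\le0\le b$.
Their product at $t=0$ then gives $a=b=0$, so $f=1$.
This also applies to a reciprocal process with $L_0=\cdots=L_{k-1}=1$: stop at time $k$ on the given history and at time $k-1$ otherwise.
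By induction such a process is identically 1.
\end{remark}

\section{Application in acceptance sampling}\label{S3}

A reciprocal process defines a plan of the kind proposed in \cite[Section 6]{H}.
Accept the lot as soon as $L_n\ge1/\alpha$, and reject it as soon as $L_n\le\beta$.
The probability of acceptance is at most $\alpha$ under $H_\ge(\mu)$, and that of rejection is at most $\beta$ under $H_\le(\theta)$.

A supermartingale must satisfy its inequality afresh at every step.
An e-process may lag behind a supermartingale and use the accumulated difference later.
The following recursion does this.
Choose $0<\eta\le\frac12$ and put
$$\kappa=\tfrac12\eta(1-\eta)\Delta,\qquad X_k=\tfrac12(\mu+\theta)-T_k.$$
Starting from $r_0=0$, define
\begin{equation}\label{rec}
c_k=\min(\eta,\,r_{k-1}+\kappa),\qquad
r_k=c_k\sqrt{1-\eta X_k^2},\qquad
L_n=\exp\Big(\sum_{k=1}^nc_kX_k\Big).
\end{equation}
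Notice that $c_k$ is known at time $k-1$.

\begin{theorem}\label{pair}
(a) The process (\ref{rec}) is reciprocal.
\\
(b) For every iid sample with mean at most $\theta$ and variance $\sigma^2$ it satisfies
$$
\E(N_\alpha)\le\Big(\log\frac1\alpha+\eta\Big)
\Big(\frac{2\sigma^2}{(1-\eta)^2\Delta^2}+\frac4{\eta\Delta}\Big)+\frac4\Delta.
$$
(c) For an iid sample with mean $\theta$ and variance $\sigma^2>\Delta$, every e-process for $H_\ge(\mu)$, reciprocal or not, satisfies
$$\E(N_\alpha)\ge\frac{2(\sigma^2-\Delta)}{\Delta^2}\log\frac1\alpha.$$
\end{theorem}

\begin{proof}
(a) We have $0\le c_k-r_{k-1}\le\kappa$, so $c_k^2-r_{k-1}^2\le2\kappa c_k$.
Also $c_k^2-r_k^2=\eta c_k^2X_k^2$.
Summing over $k\le n$ gives $0\le r_n^2\le2\kappa\sum c_k-\eta\sum c_k^2X_k^2$, and therefore
$$\sum_{k\le n}c_k^2X_k^2\le(1-\eta)\Delta\sum_{k\le n}c_k.$$
As in the usual proof of empirical Bernstein bounds (cf.\ \cite{WSR}), we now apply (\ref{log}) to $\pm c_kX_k$ and obtain
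$$L_n^{\pm1}\le\prod_{k=1}^n(1\pm c_kX_k)\,e^{c_k\Delta/2}.$$
The conditional mean of $X_k$ is at most $-\Delta/2$ under $H_\ge(\mu)$, and so is that of $-X_k$ under $H_\le(\theta)$.
Since $(1-y)e^y\le1$, the two products are test supermartingales for the respective hypotheses.

(b) Let $x=\E(X_k)\in[\Delta/2,1]$ and $N=N_\alpha\wedge n$.
The steps of $\log L$ are at most $\eta$, so
$$x\,\E\Big(\sum_{k\le N}c_k\Big)=\E(\log L_N)\le\log(1/\alpha)+\eta.$$
Either $c_k-r_{k-1}=\kappa$ or $c_k=\eta$. In both cases $c_k-r_{k-1}\ge\kappa-\kappa c_k/\eta$.
Moreover $c_k-r_k\le\eta c_kX_k^2/(2(1-\eta))$.
Summing up to time $N$ gives
$$
\eta\ge\E(r_N)\ge\kappa\,\E(N)-\Big(\frac\kappa\eta+\frac{\eta(\sigma^2+x^2)}{2(1-\eta)}\Big)\E\Big(\sum_{k\le N}c_k\Big).
$$
Hence
$$
\E(N)\le\frac\eta\kappa+\Big(\log\frac1\alpha+\eta\Big)\Big(\frac1{\eta x}+\frac{\sigma^2+x^2}{(1-\eta)^2\Delta x}\Big).
$$
Now use $\eta/\kappa\le4/\Delta$, $x\ge\Delta/2$ and $x/(1-\eta)^2\le2/\eta$, and let $n\to\infty$.

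(c) This is Wald's argument \cite{W}.
Let $P$ be the law of $T$ and put $dQ/dP=1+\Delta(T-\theta)/\sigma^2$.
Then $Q$ has mean $\mu$, and (\ref{log}) gives $D_\KL(P\|Q)\le\Delta^2/(2(\sigma^2-\Delta))$.
If $\E(N_\alpha)<\infty$, Jensen's inequality and Wald's equation give
$$
\alpha\ge Q\{N_\alpha<\infty\}=\E\Big(\prod_{k\le N_\alpha}\frac{dQ}{dP}(T_k)\Big)
\ge\exp\big(-\E(N_\alpha)D_\KL(P\|Q)\big).
$$
\end{proof}

\subsubsection*{Average sample number}

By symmetry, (b) with $\beta$ in place of $\alpha$ bounds the mean time to reach $L_n\le\beta$ when the mean is at least $\mu$.
With $\eta=\sqrt\Delta$, the ratio of the bounds in (b) and (c) tends to 1 as $\Delta\to0$ for fixed $\alpha$ and $\sigma>0$.
In this sense reciprocity has no first order cost.

For example, take $\mu=0.5$, $\theta=0.499$, $\alpha=0.05$ and $\eta=\frac12$, and let $T$ have mean $\theta$ and $\sigma=0.01$.
The process (\ref{rec}) has $\E(N_\alpha)<35\,000$, while every strongly reciprocal process has $\E(N_\alpha)>748\,000$.
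The gain concerns narrow gaps. For the gap from $0.02$ to $0.05$ used in the table of \cite{H}, the bound in (b) gives no improvement.

\section{Likelihoods for the mean}\label{S4}

By a \emph{likelihood} we mean a family of processes $\{\ell_n(\nu)\}_n$, $0<\nu<1$, such that $\ell_n(\theta)/\ell_n(\mu)$ is reciprocal for every pair $\theta<\mu$.
In particular, if the conditional means equal $\nu$, then for every $\theta$
$$\P\{\exists n:\ell_n(\theta)\ge\ell_n(\nu)/\alpha\}\le\alpha.$$
The Bernoulli likelihood $\prod_k\nu^{T_k}(1-\nu)^{1-T_k}$ is an example, with strongly reciprocal ratios (\cite{Ho}, \cite[Section 4]{H}).

The bound 1 in the definition matters.
Given a test martingale $M_n^\nu$ for each mean $\nu$, the ratios of $1/(1+M_n^\nu)$ have expectation at most 2, but such constants multiply when studies are combined.
The exact bound forces the data to enter linearly, as in Wedderburn's quasi-likelihood \cite{We}.
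This is a sequential relative of Savage's description of scoring rules for the mean \cite{Sa}.

\begin{theorem}\label{form}
Let $\ell$ be a likelihood that is continuously differentiable in $\nu$ for every sample. Then
\begin{equation}\label{score}
\frac{\partial}{\partial\nu}\log\ell_n(\nu)=\sum_{k=1}^n\lambda_k(\nu)(T_k-\nu),
\end{equation}
where the function $\lambda_k$ depends only on $T_1,\ldots,T_{k-1}$.
If all ratios are strongly reciprocal, then $\lambda_k(\nu)\le1/(\nu(1-\nu))$, which is the value for the Bernoulli likelihood.
\end{theorem}

\begin{proof}
Take an iid sample from a finitely supported law with mean $\nu$, and a bounded stopping time $N$.
The finite sum $\theta\mapsto\E(\ell_N(\theta)/\ell_N(\nu))$ is maximal at $\theta=\nu$.
So the left side of (\ref{score}) has mean 0 at time $N$.

Fix a history of length $k-1$, and let $z(T_k)$ be the next increment of that left side.
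Compare the constant time $k-1$ with the time that equals $k$ on this history and $k-1$ otherwise.
This gives $\E(z(T))=0$ whenever the history has positive probability.
Lemma \ref{affine}, applied to $1+z$ and $1-z$, gives $-a'(\nu-t)\le z(t)\le a(\nu-t)$.
Since $\nu-t$ takes both signs, $a'=-a$, which proves (\ref{score}).

The factor $f$ of $\ell(\theta)/\ell(\mu)$ therefore has $\log f(0)=\int_\theta^\mu u\lambda_k(u)du$, with $\lambda_k$ continuous.
In the strongly reciprocal case Theorem \ref{rigid} bounds this by $\Delta/(1-\mu)$.
Divide by $\Delta$ and let $\theta\uparrow\mu$.
\end{proof}

We call $\lambda_k$ the \emph{precision function}.
For efficiency it should be close to $1/\sigma^2$ near the true mean.

\subsubsection*{Choosing the precision function}

Let $Q$ be a law on $[0,1]$ with mean $m$ and variance $v$. For $0\le\eps\le1$ put
\begin{equation}\label{K}
K_Q^\eps(\nu)=\sup\Big\{\E_Q\log(1+g(T-\nu))\ \Big|\ -\frac1{1-\nu+\eps}\le g\le\frac1{\nu+\eps}\Big\}.
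\end{equation}
We call the values of $g$ in this range \emph{admissible}.
For $\eps=0$ we write $K_Q$.
It is the best growth rate under $Q$ of the test supermartingales of \cite{H} for the mean $\nu$.

Fix $0<\eps\le1$ and write $K=K_Q^\eps$, which is defined on all of $[0,1]$.
For admissible $g$,
\begin{equation}\label{lip}
\Big|\frac{\partial}{\partial t}\log(1+g(t-\nu))\Big|\le\frac1\eps\qquad(0\le t\le1).
\end{equation}
For $|g|<1$, inequality (\ref{log}) gives
\begin{equation}\label{quad}
\E_Q\log(1+g(T-\nu))\ge g(m-\nu)-\frac{g^2\,(v+(m-\nu)^2)}{2(1-|g|)},
\end{equation}
where $v+(m-\nu)^2=\E_Q(T-\nu)^2\le1$.

\begin{lemma}\label{prec}
The function $K$ is convex. Let $K'$ be its right derivative, and define
$$
\lambda(u)=\begin{cases}1/(v+\eps)&\hbox{if }|u-m|\le\eps/2,\\ K'(u)/(u-m)&\hbox{otherwise,}\end{cases}
\qquad G(\nu)=\int_m^\nu(u-m)\lambda(u)\,du.
$$
Then $1/4\le\lambda\le2/\eps^2$ on $(0,1)$, and
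$$0\le K(\nu)-G(\nu)\le\max\{K(u)\mid u\in[0,1],\ |u-m|\le\eps/2\}.$$
\end{lemma}

\begin{proof}
The factors $1+g(t-\nu)$ with $g$ admissible are those of the form
$$
1-c+c\,\frac{t+\eps}{\nu+\eps}\quad\hbox{or}\quad1-c+c\,\frac{1-t+\eps}{1-\nu+\eps},\qquad0\le c\le1.
$$
For fixed $c$ and $t$ their logarithms are convex in $\nu$, with slopes bounded by $1/\eps$ in absolute value.
So $K$ is convex and $|K'|\le1/\eps$. This gives the upper bound for $\lambda$.

By Jensen's inequality $K(m)=0$.
All $g$ with $|g|\le1/2$ are admissible, and $g=(m-\nu)/2$ in (\ref{quad}) gives $K(\nu)\ge(\nu-m)^2/4$.
By convexity $K'(u)/(u-m)\ge K(u)/(u-m)^2\ge1/4$. Also $1/(v+\eps)\ge4/5$.

Finally let $d=|\nu-m|\le\eps/2$ and take $g=(m-\nu)/(v+\eps)$ in (\ref{quad}).
Since $d^2+d\le\eps$,
$$
K(\nu)\ge\frac{d^2}{v+\eps}-\frac{d^2(v+d^2)}{2(v+\eps)(v+\eps-d)}\ge\frac{d^2}{2(v+\eps)}=G(\nu)\ge0.
$$
On each side of this central interval $K-G$ is constant.
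\end{proof}

An observation $t$ that enters with precision function $\lambda$ changes $\log(\ell(\theta)/\ell(\nu))$ by
$$
h(t)=\int_\nu^\theta(t-u)\lambda(u)\,du=\Lambda(t-\nu)-\Gamma,
$$
where $\Lambda=\int_\nu^\theta\lambda(u)du$ and $\Gamma=\int_\nu^\theta(u-\nu)\lambda(u)du\ge0$.
The next lemma finds a legitimate bet that keeps up with $h$ on average under $Q$.
The essential point is that the difference varies only by $O((\theta-\nu)^2)$, uniformly over all pairs.

\begin{lemma}\label{bet}
For all $\nu\ne\theta$ in $(0,1)$ there is an admissible $g$ with $g(\theta-\nu)\ge0$ such that
$s(t)=\log(1+g(t-\nu))-h(t)$ satisfies
$$
\E_Q(s(T))\ge0,\qquad|s'(t)|\le2^{11}\eps^{-8}(\theta-\nu)^2\quad(0\le t\le1).
$$
\end{lemma}

\begin{proof}
By the symmetry $t\mapsto1-t$ we may assume $\delta=\theta-\nu>0$.

First suppose $\delta>\eps^3/32$. We have $\E_Q(h(T))=G(\nu)-G(\theta)$.
If $\nu<m$, let $g$ be the smallest maximizer in (\ref{K}).
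It is positive, by Jensen's inequality and $K(\nu)>0$.
Then $\E_Q(s(T))=K(\nu)-G(\nu)+G(\theta)\ge0$.
If $\nu\ge m$, take $g=0$ and use that $G$ increases on $[m,1]$.
In both cases $s'$ is the difference of two numbers in $[0,2/\eps^2]$, by (\ref{lip}) and Lemma \ref{prec}.
So $|s'|\le2/\eps^2\le2^{11}\eps^{-8}\delta^2$.

Next suppose $\delta\le\eps^3/32$, so that $\Lambda\le2\delta/\eps^2\le\eps/16$.
If $|m-\nu|\le\eps/4$, then $\lambda=1/(v+\eps)$ on $[\nu,\theta]$, and we take $g=\Lambda$.
Here $\Gamma=\Lambda^2(v+\eps)/2$ and
$$(v+\eps)(1-\Lambda)=v+\eps-\delta\ge v+(m-\nu)^2,$$
so (\ref{quad}) gives $\E_Q(s(T))\ge0$.
If $|m-\nu|>\eps/4$, we take
$$g=\Lambda+\frac{8\Lambda^2}\eps\,{\rm sign}(m-\nu).$$
Then $\Lambda/2\le g\le3\Lambda/2\le3/32$, and (\ref{quad}) gives
$$
\E_Q(s(T))\ge(g-\Lambda)(m-\nu)-\frac{g^2}{2(1-g)}\ge2\Lambda^2-\frac{36}{29}\Lambda^2\ge0.
$$
For both of these choices of $g$,
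$$
|s'(t)|=\frac{|g-\Lambda-g\Lambda(t-\nu)|}{1+g(t-\nu)}
\le\frac{32}{29}\Big(\frac8\eps+\frac32\Big)\Lambda^2\le\frac{44\,\delta^2}{\eps^5}.
$$
\end{proof}

\subsubsection*{Construction of the likelihood}

For $j\ge1$, \emph{block} $j$ consists of the times $k$ with $2^{j-1}<k\le2^j$.
Let $Q_j$ be the empirical law of the first $2^{j-1}$ observations.
Apply Lemmas \ref{prec} and \ref{bet} with $Q=Q_j$ and $\eps=1/j$, and call the resulting functions $\lambda^{(j)}$ and $s^{(j)}_{\nu,\theta}$.

For every ordered pair of distinct rationals $\nu,\theta\in(0,1)$ we keep a \emph{reserve} $S_k(\nu,\theta)$, with $S_0=0$.
A time $k$ in block $j$ is \emph{bold} if
$$
S_{k-1}(\nu,\theta)+\min_{0\le t\le1}s^{(j)}_{\nu,\theta}(t)\ge0\quad\hbox{for all these pairs.}
$$
All other times, including time 1, are \emph{cautious}. We put
\begin{align*}
\lambda_k&=\lambda^{(j)},& S_k(\nu,\theta)&=S_{k-1}(\nu,\theta)+s^{(j)}_{\nu,\theta}(T_k)&&\hbox{at a bold time,}\\
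\lambda_k&\equiv2,& S_k(\nu,\theta)&=S_{k-1}(\nu,\theta)+\tfrac12(\theta-\nu)^2&&\hbox{at a cautious time.}
\end{align*}
The kind of time $k$ and the function $\lambda_k$ depend measurably on $T_1,\ldots,T_{k-1}$. Define
\begin{equation}\label{ell}
\ell_n(\nu)=\exp\Big(\sum_{k=1}^n\int_{1/2}^\nu(T_k-u)\lambda_k(u)\,du\Big).
\end{equation}

\begin{theorem}\label{valid}
The family (\ref{ell}) is a likelihood.
\end{theorem}

\begin{proof}
Let $\nu<\theta$ be rational and put $\delta=\theta-\nu$. The factors of the process
$$\exp(S_n(\nu,\theta))\,\ell_n(\theta)/\ell_n(\nu)$$
are $1+g(T_k-\nu)$, with predictable $g\ge0$, at bold times, and $\exp(2\delta(T_k-\nu)-\delta^2/2)$ at cautious times.
Under $H_\le(\nu)$ both have conditional mean at most 1.
For the second factor this follows from Hoeffding's lemma \cite{Ho}, which states that $\E(e^{y(T-\E T)})\le e^{y^2/8}$ for $T\in[0,1]$.
So the process is a test supermartingale.
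By construction $S_n\ge0$, so $\ell_n(\theta)/\ell_n(\nu)$ is an e-process for $H_\le(\nu)$.

For real $\nu<\theta$ take rationals $\nu'\downarrow\nu$ and $\theta'\to\theta$.
Since $H_\le(\nu)$ implies $H_\le(\nu')$ and $\ell_n$ is continuous, Fatou's lemma gives the same conclusion.
The case $\theta<\nu$, with the hypothesis $H_\ge(\nu)$, is symmetric.
\end{proof}

\section{Behavior of the likelihood}\label{S5}

\begin{theorem}\label{main}
Let $T_1,T_2,\ldots$ be iid with law $P$ on $[0,1]$, mean $\nu_0\in(0,1)$ and variance $\sigma^2$.
The likelihood (\ref{ell}) has the following properties.
\\
(a) Almost surely, for all $\nu\in(0,1)$,
$$\lim_{n\to\infty}\frac1n\log\frac{\ell_n(\nu_0)}{\ell_n(\nu)}=K_P(\nu).$$
(b) If $\sigma>0$, there are random variables $U_n$ and $I_n$ with
$$
U_n=\frac1{\sigma^2}\sum_{k=1}^n(T_k-\nu_0)+o_P(\sqrt n),\qquad\frac{I_n}n\to\frac1{\sigma^2}\hbox{ a.s.},
$$
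such that almost surely
$$
\sup_{|d|\le n^{-1/4}}\Big|\log\frac{\ell_n(\nu_0+d)}{\ell_n(\nu_0)}-d\,U_n+\frac{d^2}2I_n\Big|\to0.
$$
Moreover, almost surely for all large $n$, we have $\ell_n(\nu)/\ell_n(\nu_0)\le e^{-\sqrt n/16}$ whenever $|\nu-\nu_0|>n^{-1/4}$.
\end{theorem}

\begin{proof}
Let $F$ and $F_j$ be the distribution functions of $P$ and $Q_j$, and put $W_j=\int_0^1|F_j-F|$.
Write $\sum^{j,k}$ for a sum over the bold times $i\le k$ of block $j$, and put
$$
Y_j=\int_0^1\max_k\Big|{\textstyle\sum^{j,k}}\big(1_{\{T_i\le x\}}-F(x)\big)\Big|\,dx.
$$
Define $Y_j'$ in the same way using the cautious times.
The kind of each time is predictable, so these sums are martingales in $k$.
Doob's $L^2$ inequality gives $\E(Y_j),\E(Y_j')\le2^{j/2}$. Also $\E(W_j)\le2^{-j/2}$.
By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $j$,
\begin{equation}\label{good}
Y_j\le2^{2j/3},\qquad Y_j'\le2^{2j/3},\qquad W_j\le2^{-j/3}.
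\end{equation}
We work on this event. Constants in $O(\cdot)$ may depend on the outcome.

We first show that cautious times are rare.
Fix a rational pair, and write $s=s^{(j)}_{\nu,\theta}$, $\delta=\theta-\nu$ and $C_j=2^{11}j^8$.
Integration by parts gives
$$s(t)-\E_{Q_j}(s(T))=-\int_0^1s'(x)\big(1_{\{t\le x\}}-F_j(x)\big)dx.$$
With $D_j=Y_j+2^jW_j$, Lemma \ref{bet} therefore yields
$$
{\textstyle\sum^{j,k}}s(T_i)\ge-C_jD_j\delta^2,\qquad\min_ts(t)\ge-C_j\delta^2.
$$
The reserve is nonnegative at the start of the block, and each cautious time adds $\delta^2/2$ to it.
So after at least $2C_j(D_j+1)$ cautious times in block $j$, the condition for boldness holds for all pairs until the block ends.
By (\ref{good}), block $j$ contains $O(j^82^{2j/3})$ cautious times.
Thus only $o(n)$ of the first $n$ times are cautious.

Next, (\ref{ell}) gives
\begin{equation}\label{split}
\log\frac{\ell_n(\nu)}{\ell_n(\nu_0)}
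=\int_{\nu_0}^\nu\sum_{k\le n}\lambda_k(u)(T_k-\nu_0)\,du-\sum_{k\le n}\int_{\nu_0}^\nu(u-\nu_0)\lambda_k(u)\,du.
\end{equation}
We have $t-\nu_0=-\int_0^1(1_{\{t\le x\}}-F(x))dx$.
So the partial sums of $T_i-\nu_0$ over the bold and the cautious times of block $j$ are bounded in absolute value by $Y_j$ and $Y_j'$ respectively.
Since $\lambda^{(j)}\le2j^2$,
\begin{equation}\label{noise}
\sup_u\Big|\sum_{k\le n}\lambda_k(u)(T_k-\nu_0)\Big|=O(n^{2/3}\log^2n).
\end{equation}

(a) Let $m_j,v_j,K_j,G_j$ be the quantities of Lemma \ref{prec} for block $j$.
Since $|m_j-\nu_0|\le W_j$,
$$
\int_{\nu_0}^\nu(u-\nu_0)\lambda^{(j)}(u)\,du=G_j(\nu)+O(j^2W_j).
$$
We claim that $G_j(\nu)\to K_P(\nu)$.
From $\log(1+x)\le x$ we get $K_j(u)\le|u-m_j|/\min(u,1-u)$.
As $m_j\to\nu_0\in(0,1)$, Lemma \ref{prec} shows that $K_j(\nu)-G_j(\nu)\to0$.
By (\ref{lip}), $|K_j(\nu)-K_P^{1/j}(\nu)|\le jW_j\to0$.
Finally, put
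$$\rho=\min\Big(\frac\nu{\nu+\eps},\frac{1-\nu}{1-\nu+\eps}\Big).$$
If $g$ is admissible for $K_P$, then $\rho g$ is admissible for $K_P^\eps$.
By concavity $\rho K_P(\nu)\le K_P^\eps(\nu)\le K_P(\nu)$, and $\rho\to1$ as $\eps\to0$.
This proves the claim.
Now divide (\ref{split}) by $n$, and use (\ref{noise}) and the rarity of cautious times.

(b) Put $\bar\lambda_k=1/(v_j+1/j)$ at the bold times of block $j$, and $\bar\lambda_k=2$ at cautious times. Define
$$U_n=\sum_{k\le n}\bar\lambda_k(T_k-\nu_0),\qquad I_n=\sum_{k\le n}\bar\lambda_k.$$
Since $v_j\to\sigma^2$, we have $I_n/n\to\sigma^{-2}$ and $\sum_{k\le n}(\bar\lambda_k-\sigma^{-2})^2=o(n)$.
So the martingale $U_n-\sigma^{-2}\sum_{k\le n}(T_k-\nu_0)$ has predictable variation $o(n)$ almost surely.
Stop it just before that variation exceeds $\gamma n$, apply Chebyshev's inequality and let $\gamma\downarrow0$.
This shows that it is $o_P(\sqrt n)$.

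If block $j$ has started by time $n$ and $|u-\nu_0|\le n^{-1/4}$, then
$|u-m_j|\le2^{-(j-1)/4}+W_j$.
This is at most $1/(2j)$ for all large $j$.
So $\lambda_k(u)=\bar\lambda_k$ on this window, except in a finite number of blocks that does not depend on $n$.
Those blocks change (\ref{split}) by $O(n^{-1/4})$, which proves the expansion.

For $d=|\nu-\nu_0|>n^{-1/4}$ we use $\lambda_k\ge1/4$ and (\ref{noise}).
They bound (\ref{split}) from above by $d\cdot O(n^{2/3}\log^2n)-nd^2/8$.
For large $n$ this is at most $-nd^2/16\le-\sqrt n/16$.
\end{proof}

\subsubsection*{Optimality}

No likelihood improves on the rate in (a).
Take $\nu>\nu_0$, the other case being symmetric.
Let $Q$ have mean at least $\nu$ and $D_\KL(P\|Q)<\infty$, and let $q$ be the density of its absolutely continuous part with respect to $P$.
For any likelihood,
\begin{equation}\label{change}
\E_P\Big(\frac{\ell_n(\nu_0)}{\ell_n(\nu)}\prod_{k\le n}q(T_k)\Big)\le\E_Q\Big(\frac{\ell_n(\nu_0)}{\ell_n(\nu)}\Big)\le1.
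\end{equation}
By Markov's inequality, the Borel--Cantelli lemma and the strong law, the upper limit in (a) is at most $D_\KL(P\|Q)$ almost surely.
Honda and Takemura \cite{HT} proved that the infimum of $D_\KL(P\|Q)$ over the laws $Q$ on $[0,1]$ with mean at least $\nu$ equals $K_P(\nu)$.

Nor can the curvature in (b) be larger.
Suppose that for each $y>0$ a likelihood satisfies
$$\log\frac{\ell_n(\nu_0+y/\sqrt n)}{\ell_n(\nu_0)}=y\xi_n-\frac{y^2}2J+o_P(1),$$
where $\xi_n$ is bounded in probability.
Apply (\ref{change}) with $\nu=\nu_0+y/\sqrt n$ and $q(t)=1+y(t-\nu_0)/(\sigma^2\sqrt n)$.
The variable under the first expectation has logarithm
$y(\xi_n'-\xi_n)+y^2(J-\sigma^{-2})/2+o_P(1)$, where $\xi_n'=\sum_{k\le n}(T_k-\nu_0)/(\sigma^2\sqrt n)$.
For large $y$ this contradicts Markov's inequality unless $J\le\sigma^{-2}$.

\begin{remark}
Theorem \ref{valid} holds at every sample size, but Theorem \ref{main} is asymptotic for each fixed $P$.
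The constant in Lemma \ref{bet} is far too large to guarantee efficiency at practical sample sizes.
We have not proved a bound like Theorem \ref{pair}(b) for all pairs of means at once.
\end{remark}

\section{Confidence regions}\label{S6}

In a parametric model, integrating likelihood ratios against a prior gives a confidence sequence (Robbins \cite{Ro}; see also the prior-posterior ratio martingale of \cite{WSR2}).
The likelihood (\ref{ell}) allows the same procedure without a model.
For a prior $\Pi$ on $(0,1)$, chosen independently of the sample, put
$$
L_n^\nu(\Pi)=\frac{\int\ell_n(\theta)\,\Pi(d\theta)}{\ell_n(\nu)},\qquad
R_n=\{\nu\mid L_n^\nu(\Pi)<1/\alpha\}.
$$
The \emph{posterior} is the probability measure proportional to $\ell_n(\theta)\Pi(d\theta)$.

\begin{corollary}\label{bayes}
If $\E(T_k\mid\F_{k-1})=\nu_0\in(0,1)$ for all $k$, then for every prior
$$\P\{\forall n:\nu_0\in R_n\}\ge1-\alpha.$$
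Suppose moreover that the sample is iid with variance $\sigma^2>0$, and that $\Pi$ has a density $w$ that is continuous and positive at $\nu_0$.
Let $\overline T_n$ be the sample mean.
Then the total variation distance between the posterior and $N(\overline T_n,\sigma^2/n)$ tends to 0 in probability.
With probability tending to 1, the region $R_n$ lies between two intervals with a common centre $\overline T_n+o_P(n^{-1/2})$ and with squared radii
$$
\frac1{I_n}\Big(\log\frac{I_n}{2\pi}+2\log\frac1{\alpha\,w(\nu_0)}+o_P(1)\Big),\qquad I_n\sim\frac n{\sigma^2}.
$$
\end{corollary}

\begin{proof}
Both $H_\le(\nu_0)$ and $H_\ge(\nu_0)$ hold.
By Theorem \ref{valid} and Fubini's theorem, $L_n^{\nu_0}(\Pi)$ has expectation at most 1 at every bounded stopping time.
This gives the coverage statement.

In the iid case put $\hat\nu_n=\nu_0+U_n/I_n=\overline T_n+o_P(n^{-1/2})$.
By Theorem \ref{main}(b), uniformly for $|\nu-\nu_0|\le n^{-1/4}$,
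$$
\frac{\ell_n(\nu)}{\ell_n(\nu_0)}=\exp\Big(\frac{U_n^2}{2I_n}-\frac{I_n}2(\nu-\hat\nu_n)^2+o(1)\Big).
$$
The integral against $w$ over this window is
$(1+o_P(1))\,w(\nu_0)\sqrt{2\pi/I_n}\,e^{U_n^2/(2I_n)}$.
The remaining integral is eventually at most $e^{-\sqrt n/16}$, which is negligible.
So the posterior is asymptotically $N(\hat\nu_n,1/I_n)$, and hence $N(\overline T_n,\sigma^2/n)$, in total variation.
Uniformly on the window,
$$
\log L_n^\nu(\Pi)=\frac{I_n}2(\nu-\hat\nu_n)^2+\log\Big(w(\nu_0)\sqrt{2\pi/I_n}\Big)+o_P(1).
$$
Outside the window $\log L_n^\nu(\Pi)\ge\sqrt n/16-O_P(\log n)$.
Comparison with $\log(1/\alpha)$ gives the radii.
\end{proof}

With $I_n=n/\sigma^2$, this is the expansion that the same prior gives for a normal sample with known variance.
For the Bernoulli likelihood, $\sigma^2$ is replaced by $\nu_0(1-\nu_0)$.

\end{document}
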